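# Coordinating users of queues via self-fulfilling forecasts: uniqueness and learning under unknown preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assistants that publish a queue forecast to users who then decide when to join the queue (at a cafeteria, a road bottleneck, etc.). We ask: (1) does a self-fulfilling forecast determine a single equilibrium, and (2) can it be learned without knowing the users' preferences?

For (1), we prove two structural facts about stochastic queues. The expected wait at a single server is a monotone operator of the arrival profile, for every service-time distribution. Hence the Glazer–Hassin arrival-time game has exactly one equilibrium even when users are heterogeneous. For memoryless and fluid queues, a stronger kind of heterogeneity is allowed: a substitution property gives uniqueness for every population that dislikes queues.

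For (2), exponential smoothing learns the forecast at rate $t^{-1/2}$ when waiting costs are linear, but with deadlines it can fail for every choice of step sizes below one. We propose an assistant that converges at a polynomial rate for all sufficiently diverse queue-averse populations. It also yields a polynomial-time day-to-day process for Vickrey's bottleneck with arbitrary heterogeneous preferences.

## 1 INTRODUCTION

A published congestion forecast changes the congestion it predicts. Geiger et al. (2019) showed that a forecast which nevertheless comes true, a *self-fulfilling prophecy*, coordinates users on a Bayesian Nash equilibrium (BNE). They proposed the smoothing algorithm *Expodamp*, analyzed it for a one-dimensional linear response, and deployed it in a cafeteria.

As they note, the quantity forecast in the cafeteria is a queue length, which their large-scale model does not describe. A queue carries over from one time slot to the next, so a user delays those behind her and nobody ahead. This asymmetry removes the potential function on which the theory of congestion games rests. Here we develop the theory for queues.

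**Main goals and contributions:** We want to know when the prophecy is unique (Goal 1) and which assistants learn it (Goal 2).

- For a single server with any service-time distribution, we write the monotonicity form of the expected wait as a mean square (Theorem 1). This gives a unique BNE for heterogeneous users with linear waiting costs, in discrete or continuous time (Theorem 2).
- For memoryless and fluid queues, we prove a substitution property (Theorem 3). It gives uniqueness for arbitrary queue-averse users (Corollary 1).
- Expodamp converges in the first case (Theorem 4) and can fail in the second (Proposition 1).
- A new assistant, *Bootdamp*, converges in the second case (Theorem 5). It also reaches an approximate BNE for general service times and general Lipschitz utilities (Corollary 2).

**Closest related research:** The game of choosing when to join a stochastic queue is due to Glazer and Hassin (1983); see the survey of Haviv and Ravner (2021). Uniqueness is known for identical users, with exponential service (Juneja and Shimkin, 2013) and, among symmetric equilibria, with general service (Breinbjerg, 2017). Heterogeneous costs have been treated in fluid approximations (Jain et al., 2011). Ravner and Sakuma (2021) study two types that differ in their beliefs, and examine learning by simulation. We know of no earlier uniqueness or learning theorem for the stochastic game with general heterogeneous costs.

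In the deterministic bottleneck of Vickrey (1969), standard day-to-day dynamics are unstable (Iryo, 2008; Guo et al., 2018), also with heterogeneous commuters (Bar-Gera et al., 2026). Jin (2020) and Satsukawa et al. (2024) obtain convergence for identical commuters by prescribing how they adjust. Our users only best-respond to a forecast.

## 2 PRELIMINARIES AND SETTING

**Notation:** Vectors are compared coordinatewise, $x^+=\max(x,0)$, and $|\lambda|$ is the total mass of $\lambda$.

### 2.1 Users, assistant and equilibrium

**Setting 1 (General setting).** There is a set $K$ of *slots*. It is finite, with $d$ elements, unless stated otherwise. Each day brings a Poisson number of users with mean $n$, whose types are i.i.d. A user of type $i$ picks a slot $k$ or stays home ($\emptyset$).

Slot $k$ gives her utility $U_i(k,Y_k)\in\mathbb R$, where $Y_k$ is the congestion in that slot. Users are *queue-averse*: $U_i(k,\cdot)$ is nonincreasing. Staying home gives $U_i(\emptyset)\in[-\infty,\infty)$. Utilities are measurable in $i$.

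The *arrival profile* $\lambda$ is the expected number of arrivals, as a measure on $K$. We write $G(\lambda)=\mathbb E\,Y$.

**Definition 1 (Assistant-based system).** The assistant publishes a forecast $a\in\mathbb R^K$. Each user picks her best option, evaluating slot $k$ by $U_i(k,a_k)$ and breaking ties in a fixed order. The resulting profile is the *demand* $D(a)$, which is unknown to the assistant. Put
$$\operatorname{loss}(a)=\|a-G(D(a))\|_\infty .$$
A forecast with zero loss is a *(self-fulfilling) prophecy*. The population is *$L$-diverse* if each $D_k$ is $L$-Lipschitz in $a_k$.

Raising $a_j$ can change the choice only of users who picked $j$. Therefore
$$D_k \text{ is nondecreasing in } a_j \text{ for } k\ne j,\qquad \textstyle\sum_k D_k \text{ is nonincreasing in } a_j. \tag{1}$$
In particular, $L$-diversity implies $\|D(a)-D(a')\|_1\le 2L\|a-a'\|_1$.

**Definition 2 (Equilibrium).** A profile $\lambda$ is an *equilibrium* if it is generated by best responses, possibly mixed, to the forecast $G(\lambda)$.

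If $a$ is a prophecy, then $D(a)$ is an equilibrium. In a Poisson population, the other users as seen by a participant are again Poisson with the same intensity (Myerson, 1998). So if utilities are affine in $Y_k$, or if $Y$ is deterministic, equilibria are exactly the BNE profiles of the game without an assistant.

### 2.2 Queues

**Setting 2 (Single server, general service).** Here $K\subset\mathbb R$ is finite or a compact interval, with $\max K\ge0$. A server opens at time $0$ and serves in order of arrival. Simultaneous arrivals are ordered at random. Given a latent state $X$, independent of the users, service times are positive and i.i.d. Their overall mean is $\bar s<\infty$. The outcome $Y_k$ is the wait of an additional user who arrives at time $k$, averaged over the random ordering.

Users have *linear waiting costs* if, after rescaling each type's utility, $U_i(k,y)=-f_i(k)-y$ with $f_i$ continuous. We write $f_i(\emptyset)=-U_i(\emptyset)$. This includes the usual linear waiting and tardiness costs with type-dependent coefficients, as well as arbitrary preferences over arrival times.

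**Setting 3 (Memoryless and fluid queues).** Here $K=\{1,\dots,d\}$ and $Y_k=R_k+N_k$, where $N_k$ is the number of arrivals in slot $k$ and $R_k$ is the backlog, with $R_1=0$. There are two cases.

- *Memoryless queue.* The $N_k$ are independent Poisson$(\lambda_k)$. The backlog $R_{k+1}$ is obtained from $Y_k$ by a fixed finite sequence of independent operations of two kinds:
  - (a) with a fixed probability $p$, remove one user if there is one;
  - (b) for a fixed duration, remove users at rate $\mu(m)$ when $m$ are present, where $\mu$ is nondecreasing and concave and $\mu(0)=0$.
- *Fluid queue.* The users form a continuum of mass $n$, so $N=\lambda$. The backlog is $R_{k+1}=(Y_k-Xc_k)^+$, with capacities $c_k>0$ and a random daily factor $X>0$.

The operations may vary with $k$. The first case includes any time-varying number of exponential servers, and vehicles that take a fixed number of passengers. The second is the slotted Vickrey bottleneck with random capacity.

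## 3 UNIQUENESS OF SELF-FULFILLING PROPHECIES – ANALYSIS

**Goal 1.** Find conditions on the queue under which an accurate forecast determines the equilibrium, however much the users differ.

### 3.1 General service times

Let $I(k)$ be the time that the server has spent idle between its opening and time $k$, with $I(k)=0$ for $k\le0$.

**Theorem 1 (Monotonicity of the Expected Wait).** *In Setting 2, let $\lambda,\lambda'$ be profiles and $\delta=\lambda-\lambda'$. Then*
$$\int_K\big(G(\lambda)-G(\lambda')\big)\,d\delta=\frac12\int_0^1\mathbb E_\theta\int_{\mathbb R}\delta\big(\{k: z-S<I(k)\le z\}\big)^2\,dz\,d\theta\;\ge\;0. \tag{2}$$
*Here $\mathbb E_\theta$ refers to the profile $\lambda'+\theta\delta$, and $S$ is one additional service time. If the left side vanishes, then the image of $\delta$ under $k\mapsto k^+$ is zero.*

**Theorem 2 (Unique Bayesian Nash Equilibrium).** *In Setting 2 with linear waiting costs, a BNE exists. Its arrival profile is unique in each of the following cases:*

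- *$K\subset[0,\infty)$, with any distribution of types;*
- *$K$ is an interval that begins before the opening, with finitely many types.*

**Proof idea and interpretation:** The proofs are in Sections A.1 and A.2. An extra job delays later users until the server's idle time has absorbed it. Measured on the clock $I$, the mutual delay between two arrival times is a triangular kernel, and such kernels are positive semidefinite. The argument holds on every sample path, so it does not need the transient distribution of the queue.

### 3.2 General preferences

Deadlines make the cost of waiting depend on the slot, and then (2) no longer suffices. We turn to Setting 3 and invert the queue.

We have $G_k(\lambda)=\lambda_k+H_k(\lambda)$, where the mean backlog $H_k=\mathbb E R_k$ depends only on $\lambda_1,\dots,\lambda_{k-1}$. Define the *arrivals implied by a forecast* recursively, and the *closure* of a forecast, by
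$$\Lambda_k(a)=\big(a_k-H_k(\Lambda(a))\big)^+,\qquad \operatorname{cl}(a)=G(\Lambda(a)).$$
Then $\Lambda(G(\lambda))=\lambda$. Also $\operatorname{cl}(a)\ge a$, with equality in every slot where $\Lambda_k(a)>0$. We call $a$ *feasible* if $\operatorname{cl}(a)=a$. Prophecies are exactly the feasible forecasts with $\Lambda(a)=D(a)$.

**Theorem 3 (Substitution Property).** *In Setting 3, for every slot $j$,*
$$\Lambda_k \text{ is nonincreasing in } a_j \text{ for } k\neq j,\qquad \textstyle\sum_k\Lambda_k \text{ is nondecreasing in } a_j. \tag{3}$$

**Corollary 1 (Unique Prophecy).** *In Setting 3, every queue-averse population has at most one prophecy, and exactly one if $D$ is continuous. If all $U_i(k,\cdot)$ are continuous and strictly decreasing, there is exactly one equilibrium, whether or not the population is diverse.*

**Proof idea and interpretation:** The proofs are in Sections A.3 and A.4. We show by total positivity that the longer the effect of an extra arrival has already lasted, the more likely it is to last one more slot. This forces the signs in (3). By (1) and (3), forecasts act like prices in a market with gross substitutes, with the queue as the supplier.

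### 3.3 An instructive counterexample

The two uniqueness results cannot be merged.

**Example 1 (Two prophecies).** Take four slots and one server whose service lasts exactly $1.5$ slots. Let $Y_k$ count the users present. For small $\varepsilon$,
$$G_k(\varepsilon\lambda)=\varepsilon(\lambda_k+\lambda_{k-1})+O(\varepsilon^2),\qquad \lambda_0=0.$$
Consider three queue-averse groups:

- mass $3\varepsilon$ picks slot 2 if $a_2<3.5\varepsilon$, and slot 1 otherwise;
- mass $\varepsilon$ picks slot 4 if $a_4<1.5\varepsilon$, and slot 1 otherwise;
- mass $2\varepsilon$ picks slot 3 if $a_3<2.5\varepsilon$, and stays home otherwise.

The profiles $\varepsilon(0,3,0,1)$ and $\varepsilon(4,0,2,0)$ have mean outcomes $\varepsilon(0,3,3,1)$ and $\varepsilon(4,4,2,2)$, up to $O(\varepsilon^2)$. Each mean outcome, when published, reproduces its profile.

## 4 SETTING FOR ALGORITHM PART – DAY-TO-DAY DYNAMICS

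We now repeat the setting on days $t$, with fresh users and fresh service randomness. The forecast $A^t$ may depend on earlier days.

**Algorithm 1: Expodamp** (Geiger et al., 2019, here with variable steps).

1. On day $t$, publish $A^t$ and observe $Y^t$.
2. Set $A^{t+1}=A^t+\alpha_t(Y^t-A^t)$.

In the one-dimensional congestion model of Geiger et al., a small enough step removes oscillations. At a queue, this is no longer true.

**Proposition 1 (Damping Is Not Enough).** *For every sequence $\alpha_t\in[0,1)$, there is a deterministic fluid queue with four slots, and a diverse population with utilities affine in $y$, for which Expodamp's loss does not tend to zero from Lebesgue-almost any $A^0$. One instance works for all rational sequences.*

The proof is in Section B.1. It covers the running average $\alpha_t=1/(t+2)$. The users have deadlines: when the forecast for their slot is too long, they come one slot earlier.

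## 5 ASSISTANT ALGORITHMS WITH GUARANTEES

**Goal 2.** Learn the prophecy from aggregate observations in polynomially many days, however strongly users react to forecasts.

### 5.1 Expodamp for linear waiting costs

Let $L_1\le 2dL$ be such that $\|D(a)-D(a')\|_1\le L_1\|a-a'\|_\infty$. Let $W$ be $(-\min K)^+$ plus the total service requirement of a day's users, including those who stay home. Put $B^2=\mathbb EW^2$.

**Theorem 4 (Convergence Rate of Expodamp).** *In Setting 2, let $K$ be finite and $B<\infty$. Let the population be $L$-diverse with linear waiting costs. Then there is a unique prophecy $a^*$. Expodamp with $A^0=0$ and $\alpha_t=2/(t+2)$ satisfies, for all $t\ge1$ and all $k$,*
$$\sqrt{\mathbb E(A^t_k-a^*_k)^2}+\sqrt{\mathbb E\|G(D(A^t))-a^*\|_\infty^2}\;\le\;\frac{(2+7\bar sL_1)B}{\sqrt t}.$$

The proof is in Section B.2. The algorithm uses no knowledge of the users or of the server. Its exponent is that of estimating a mean when nobody reacts to the forecast.

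### 5.2 Bootdamp for general preferences

In Setting 3, Expodamp moves $A_k$ towards $R_k+N_k$, where $R_k$ is the observed backlog. We instead move it towards $H_k(\Lambda(A))+N_k$, using the backlog that *the forecast itself implies*. An error is then corrected in the slot where it arises, and not again in every later slot that inherits it.

**Algorithm 2: Bootdamp.** The inputs are a step $\alpha$, a feasible $A^1$, round lengths $m_r$ and margins $e_r$. In round $r=1,2,\dots$:

1. Publish $A^r$ for $m_r$ days. Let $\bar N$ be the average vector of arrival counts.
2. Put $E^r=\bar N-\Lambda(A^r)$ in the *plain* version, or $E^r=(\bar N-\Lambda(A^r)-e_r)^+$ in the *cautious* version.
3. Set $A^{r+1}=\operatorname{cl}(A^r+\alpha E^r)$.

**Theorem 5 (Convergence Rate of Bootdamp).** *In Setting 3, consider any $L$-diverse queue-averse population, with prophecy $a^*$. Let $0<\alpha\le1/(1+L)$.*

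- *Fluid queue: the plain version with $m_r=1$ converges to $a^*$ from every feasible start. From $A^1=0$,*
$$\operatorname{loss}(A^t)\le \frac{dn}{\alpha t}.$$
- *Memoryless queue: fix $\eta\in(0,1)$. Run the cautious version from $A^1=0$ with*
$$m_r=r^2,\qquad e_r=\frac{\sqrt{2nu_r}}{r}+\frac{u_r}{r^2},\qquad u_r=\ln\frac{4dr^2}{\eta}.$$
*With probability at least $1-\eta$, the forecasts increase to $a^*$, and the loss on every day $t$ is $\tilde O\big(d(1+n/\alpha)\,t^{-1/3}\big)$. The notation hides powers of $\log(dt/\eta)$.*

The proof is in Section B.3.

### 5.3 General preferences and general service times

We can drop diversity by showing each user a slightly perturbed forecast. We can also drop memorylessness, at the price of an error that vanishes for large populations. In an *$\varepsilon$-BNE*, no type gains more than $\varepsilon$ in expected utility by deviating, where utility is evaluated at her actual wait.

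**Corollary 2.** *Consider Setting 2 on $K=[0,1]$ with $n\ge1$ and i.i.d. service times distributed as $S/n$, where $\mathbb ES=w$ and $\mathbb ES^2<\infty$. Let the queue-averse utilities be 1-Lipschitz in arrival time and in wait. Assume that the day starts early enough, in the sense that*
$$U_i(0,0)\le\max\{U_i(\emptyset),\ \max_kU_i(k,w)\}.$$
*For $\varepsilon,\eta\in(0,1)$ there is an assistant that knows only $n$ and $w$, observes only arrival counts, and has the following guarantee. With probability at least $1-\eta$, on every day after the first $\operatorname{poly}(w,1/\varepsilon,\log(1/\eta))$, play is an $\big(\varepsilon+8\sqrt{\mathbb ES^2/n}\big)$-BNE.*

*In the fluid limit, which is Vickrey's continuous-time model, play is an $\varepsilon$-equilibrium after $O((1+w)^2\varepsilon^{-3})$ days.*

The proof is in Section B.4.

## 6 REMARKS AND FURTHER RELATED WORK

**Remarks on the assumptions:** Bootdamp needs the service law, the arrival counts and a bound on $L$. We do not claim that its exponents are optimal. For nonlinear utilities at a stochastic queue, Corollary 1 and Theorem 5 describe users who act on a point forecast, and the expected-utility statement is the approximate one of Corollary 2. We do not treat networks of queues, type-dependent service times or heterogeneous beliefs.

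**Origins of the techniques:**

- Monotonicity of the delay in a *deterministic* bottleneck goes back to Smith and Ghali (1990). Lindsey (2004) proves uniqueness there for heterogeneous groups, and Akamatsu et al. (2021) treat its delays as prices.
- Given monotonicity, Theorem 4 follows the pattern of cost averaging in static traffic assignment (Cantarella, 1997).
- The sign argument in Section A.3 is a non-convolution form of a lemma of Kaluza (1928), of a kind known for Volterra equations (Gripenberg et al., 1990).
- Given (3), Bootdamp is a price adjustment under gross substitutes (Arrow et al., 1959; Rheinboldt, 1970). Cianfanelli and Como (2019) use related order arguments for static parallel routes.
- Using one's own forecast in the update target is the idea of temporal-difference learning (Sutton, 1988). Perturbed congestion signals appear in Mareček et al. (2015).

The main new ingredients are Theorems 1 and 3, which show that stochastic queues have the structure these methods need.

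**Further general related work:** Performative prediction (Perdomo et al., 2020) obtains convergence when reactions to the forecast are weak. Without that assumption, randomized predictors can be learned (Perdomo, 2025; Farina and Perdomo, 2026), but finding a single stable predictor is PPAD-hard in general (Anagnostides et al., 2026). Queues form a natural class in which a single accurate forecast can be learned despite strong reactions.

## 7 CONCLUSIONS

We studied forecasts for users who choose when to join a queue. In two broad regimes, an accurate forecast is unique and can be learned without knowing the users' preferences. Exponential smoothing suffices when each user's cost of waiting is linear and the same throughout the day. With deadlines it can fail, and replacing the observed backlog by the forecast backlog restores convergence.

# Appendix

## A Proofs for Section 3

### A.1 Theorem 1

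Let $\Gamma(k)$ be the work that arrives strictly before $k$, and $\gamma(k)$ the work that arrives at $k$. The reflection formula for a single server reads
$$I(k)=\sup_{l\le k}\,(l-\Gamma(l))^+,\qquad Y_k=\Gamma(k)+\tfrac12\gamma(k)-k+I(k). \tag{4}$$

Add a job of size $S$ at time $l$. For $k>l$, the idle time becomes $\max\{I(l),I(k)-S\}$. So $Y_k$ increases by
$$\Delta(k,l)=\begin{cases}(S-I(k)+I(l))^+,&k>l,\\ S/2,&k=l,\\ 0,&k<l.\end{cases}$$
For all $k$ and $l$, including $k=l$, this gives
$$\Delta(k,l)+\Delta(l,k)=(S-|I(k)-I(l)|)^+=\int_{\mathbb R}\mathbf 1_{(z-S,z]}(I(k))\,\mathbf 1_{(z-S,z]}(I(l))\,dz. \tag{5}$$

Fix $k$, and let $y_m$ be the expectation of $Y_k$ as a function of $m$ given arrival times. It is symmetric and bounded by a constant plus $m\bar s$. We have
$$G_k(\lambda)=e^{-|\lambda|}\sum_{m\ge0}\frac1{m!}\int y_m\,d\lambda^{\otimes m}.$$
The bound on $y_m$ permits termwise differentiation, which yields
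$$\frac{d}{d\theta}G_k(\lambda'+\theta\delta)=\int\mathbb E_\theta\,\Delta(k,l)\,\delta(dl). \tag{6}$$
Integrate (6) against $\delta(dk)\,d\theta$, symmetrize in $k$ and $l$, and insert (5). Fubini's theorem applies because $0\le\Delta\le S$. This proves (2).

Now suppose that (2) is zero. With probability at least $e^{-n}$ nobody arrives, independently of $S$, and then $I(k)=k^+$. Put $C(z)=\delta(\{k:k^+\le z\})$. For some $s>0$ we must have $C(z)=C(z-s)$ for almost all $z$. Since $C$ is right-continuous and vanishes for $z<0$, it vanishes everywhere. ∎

### A.2 Theorem 2

Put $G_\emptyset=0$. By (4),
$$G_k(\lambda)=\bar sF_\lambda(k)+J_\lambda(k),$$
where $F_\lambda(k)=\lambda((-\infty,k))+\frac12\lambda(\{k\})$ and $J_\lambda(k)=\mathbb EI(k)-k$. The function $J_\lambda$ is continuous. Put $F_\lambda(\emptyset)=0$.

**Existence.** A nonatomic game with finitely many actions, whose payoffs are continuous in the aggregate profile, has an equilibrium (Schmeidler, 1973). This covers finite $K$.

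For $K=[k_0,k_1]$, take equilibria $\lambda_m$ on finite grids that contain $k_0$ and have mesh tending to zero. Let $(f_m,\tau_m)$ be the type and the choice of a random user. These pairs are tight, since the type distribution is fixed and $K\cup\{\emptyset\}$ is compact. By passing to a subsequence and using Skorokhod's representation, we may assume $(f_m,\tau_m)\to(f,\tau)$ almost surely, with uniform convergence of $f_m$ on $K$.

Let $\lambda$ be the profile of $\tau$, so that $\lambda_m\to\lambda$ weakly. By (4), shifting every arrival by at most $\varepsilon$ changes $I$ by at most $\varepsilon$. Hence $J_{\lambda_m}\to J_\lambda$ uniformly.

Let $\phi_m=f_m(\tau_m)+G_{\tau_m}(\lambda_m)$ be the user's optimal cost. We claim that, almost surely,
$$\limsup_m\phi_m\le f(k)+G_k(\lambda)\quad\text{for all }k\in K\cup\{\emptyset\}. \tag{7}$$

- For $k=\emptyset$ this is immediate.
- For $k=k_0$ it follows from $\limsup\lambda_m(\{k_0\})\le\lambda(\{k_0\})$.
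- For $k>k_0$, compare with grid points converging to some $l<k$ that is not an atom of $\lambda$, and then let $l\uparrow k$.

Taking $k=\tau$ in (7) gives $\limsup F_{\lambda_m}(\tau_m)\le F_\lambda(\tau)$. On the other hand,
$$n\,\mathbb EF_{\lambda_m}(\tau_m)=\tfrac12|\lambda_m|^2\longrightarrow\tfrac12|\lambda|^2=n\,\mathbb EF_\lambda(\tau).$$
By the reverse Fatou lemma, $\limsup F_{\lambda_m}(\tau_m)=F_\lambda(\tau)$ almost surely. So the left side of (7) equals $f(\tau)+G_\tau(\lambda)$, and $\lambda$ is an equilibrium.

**Uniqueness.** Let $\lambda,\lambda'$ be equilibria. Put $\delta=\lambda-\lambda'$ and $g=G(\lambda)-G(\lambda')$. Draw a type $f$, and then its choices $\tau,\tau'$ in the two equilibria. Optimality gives
$$f(\tau)+G_\tau(\lambda)\le f(\tau')+G_{\tau'}(\lambda),\qquad f(\tau')+G_{\tau'}(\lambda')\le f(\tau)+G_\tau(\lambda'). \tag{8}$$
Adding the two inequalities gives $g(\tau)\le g(\tau')$, so $\int g\,d\delta\le0$. By Theorem 1, this integral is zero and the image of $\delta$ under $k\mapsto k^+$ vanishes. If $K\subset[0,\infty)$, then $\delta=0$.

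It remains to treat $K=[k_0,k_1]$ with $k_0<0$ and finitely many types. We already know that $\delta$ vanishes on $(0,k_1]$ and that $\delta([k_0,0])=0$. An equilibrium has no atom after $k_0$, because arriving just before the atom would be strictly better. So on $(k_0,0]$ the function $g(k)=\bar s\,\delta([k_0,k])$ is continuous, and $g(0)=0$.

Since $\int g\,d\delta=0$, both inequalities in (8) are tight almost surely. Thus $g(\tau)$ and $g(\tau')$ both equal the difference between the type's two optimal costs. It follows that $g$ takes finitely many values on the support of $\lambda+\lambda'$ in $(k_0,0]$. It is also constant on each gap of that support. By continuity $g$ is constant on $(k_0,0]$, hence zero. So $\delta=0$. ∎

### A.3 Theorem 3

Each $H_k$ is 1-Lipschitz for $\|\cdot\|_1$, so $\Lambda$ is Lipschitz.

In the fluid case we may assume that $X$ has a positive density on $(0,\infty)$. Otherwise, multiply $X$ by an independent lognormal factor that tends to 1. Then $H$, and hence $\Lambda$, converge pointwise, and (3) passes to the limit.

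Fix $\lambda$. Let $J=\{j:\lambda_j>0\}$ and $\kappa(k,j)=\partial G_k/\partial\lambda_j$ for $j\in J$. Then $\kappa(j,j)=1$, and $\kappa(k,j)=0$ for $k<j$.

**Lemma A1.** *For $j\in J$ and $k\ge j$ we have $\kappa(k,j)>0$. For $j<l$ in $J$, the ratio $\kappa(k,j)/\kappa(k,l)$ is at most 1 and is nondecreasing in $k\ge l$.*

*Proof.* **Fluid queue.** Extra mass in slot $j$ reaches slot $k$ exactly when $Y_r>Xc_r$ for all $j\le r<k$, up to ties of probability zero. Since $Y_r$ is nonincreasing in $X$, each of these events has the form $\{X<z_r\}$. Moreover $z_r>0$ for $r\ge j\in J$. Hence
$$\kappa(k,j)=\min_{j\le r<k}\mathbb P(X<z_r)>0,$$
where an empty minimum is 1. The ratio equals $\min\{1,\kappa(l,j)/\kappa(k,l)\}$, and $\kappa(k,l)$ is nonincreasing in $k$. This proves the claim.

**Memoryless queue.** Couple the queue with a copy that has one extra arrival in slot $j$. Let $m$ denote the length of the original queue. The copy has length $m+1$ until the two merge. In operation (a) they merge if a removal is attempted while $m=0$. In operation (b) they merge at rate $\mu(m+1)-\mu(m)$. Differentiating the Poisson weights shows that $\kappa(k,j)$ is the probability that they have not merged by slot $k$.

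This evolution is a product, or a limit of products, of steps $(g,T)$. In such a step the difference survives with probability $g(m)$, and then $m$ moves according to the Markov kernel $T$. The steps are as follows.

- For arrivals, $g=1$ and $T$ is convolution with a Poisson law.
- For (a), $g(m)=1-p\mathbf 1_{m=0}$, and $T$ lowers $m\ge1$ by one with probability $p$.
- For (b), use steps of duration $\varepsilon\to0$. Here $g(m)=e^{-\varepsilon(\mu(m+1)-\mu(m))}$, and $T$ lowers $m$ by one with probability $1-e^{-\varepsilon\mu(m)}$. The products converge because only finitely many states are reachable from each starting state.

In each case $g$ is nondecreasing; for (b) this is the concavity of $\mu$. In each case $T$ has nonnegative $2\times2$ minors, because it is bidiagonal or a convolution with a log-concave sequence.

We use the following standard property of such kernels (Karlin, 1968). If $\nu\ge0$, $\nu T>0$, and $h\ge0$ is bounded and nondecreasing, then
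$$\frac{(h\nu)T}{\nu T}\quad\text{is nondecreasing.} \tag{9}$$

At each point of the evolution, let $\pi$ be the law of the original length. Let $q_j(m)$ be the probability that this length is $m$ and that the difference created in slot $j$ has survived. A step maps $\pi$ to $\pi T$ and $q_j$ to $(gq_j)T$. In slot $j$ we have $q_j=\pi$. This measure is everywhere positive because $\lambda_j>0$, and all operations preserve positivity.

Applying (9) with $\nu=\pi$ and $h=gq_j/\pi$ shows that $q_j/\pi$ stays nondecreasing. It also stays at most 1.

In slot $l$ we have $q_l=\pi$. So at that point $q_j/q_l$ is nondecreasing and at most 1. Both properties persist, the first by (9) with $\nu=gq_l$ and $h=q_j/q_l$.

Finally, two nondecreasing functions of $m$ are positively correlated under $q_l/|q_l|$. Applied to $g$ and $q_j/q_l$, this gives
$$\frac{|gq_j|}{|gq_l|}\ge\frac{|q_j|}{|q_l|}.$$
Since $T$ preserves mass, $|q_j|/|q_l|$ never decreases. All these inequalities survive the limit in (b). In slot $k$ we have $|q_j|=\kappa(k,j)$, which proves the lemma. ∎

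*Proof of Theorem 3.* The quantity $H_k(\Lambda(a))$ does not depend on $a_k$. So the set of $a$ with $a_k=H_k(\Lambda(a))$ for some $k$ is closed and Lebesgue-null. Outside this set, $J=\{k:\Lambda_k(a)>0\}$ is locally constant. The Jacobian of $\Lambda$ is then the inverse of $(\kappa(k,j))_{k,j\in J}$, padded with zeros.

Number the elements of $J$ consecutively and write this inverse as $\mathrm{Id}-Q$, with $Q$ strictly lower triangular. The identity $\kappa(\mathrm{Id}-Q)=\mathrm{Id}$ says that
$$\kappa(k,j)=\sum_{l=j+1}^k\kappa(k,l)\,Q(l,j)\qquad(k>j). \tag{10}$$
In particular, $Q(j+1,j)=\kappa(j+1,j)>0$.

For $k>j$, put $r_l=\kappa(k+1,l)/\kappa(k,l)$. By Lemma A1, $r_j\ge r_l$ for $j<l\le k$. Subtract $r_j$ times (10) from the same equation for $k+1$. This gives
$$Q(k+1,j)=\sum_{l=j+1}^k(r_j-r_l)\,\kappa(k,l)\,Q(l,j).$$
By induction on $k$, we get $Q\ge0$.

Now take the last $k$ in (10) and use $\kappa(k,l)\ge\kappa(k,j)>0$. This gives $\sum_lQ(l,j)\le1$.

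So almost everywhere, the Jacobian of $\Lambda$ has nonpositive off-diagonal entries and nonnegative column sums. As $\Lambda$ is Lipschitz, (3) follows. ∎

### A.4 Corollary 1

Let $a\ne a'$ be feasible, labeled so that $P=\{k:a_k>a'_k\}$ is nonempty. By (3), $\sum_{k\in P}\Lambda_k$ is nondecreasing in the coordinates in $P$ and nonincreasing in the others.

Move from $a'$ to $a$ one coordinate at a time, starting with $j=\max P$. Since $a'$ is feasible, this first move raises $\Lambda_j$ by exactly $a_j-a'_j$, and it leaves the earlier slots unchanged. The remaining moves do not lower the sum over $P$. Hence
$$\sum_{k\in P}\Lambda_k(a)>\sum_{k\in P}\Lambda_k(a'). \tag{11}$$

By (1), $\sum_PD_k(a)\le\sum_PD_k(a')$. So $a$ and $a'$ cannot both be prophecies. If $D$ is continuous, Brouwer's theorem gives a fixed point of $G\circ D$ in $[0,n]^d$.

Now let utilities be continuous and strictly decreasing. An equilibrium exists by Schmeidler's theorem. Suppose that $\lambda\neq\lambda'$ are equilibria, and put $a=G(\lambda)$ and $a'=G(\lambda')$. If a type has a best response in $P$ under $a$, then all her best responses under $a'$ lie in $P$. So $\lambda(P)\le\lambda'(P)$, which contradicts (11). ∎

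## B Proofs for Sections 4 and 5

### B.1 Proposition 1

Let the capacity be $1/2$ per slot. Put $a^*=(1,\frac32,2,2)$ and let $g\ge4$. There are four groups of unit mass. A user in group $k$ has a threshold $\theta$, uniform on $[a_k^*-\frac1{2g},a_k^*+\frac1{2g}]$. Her utility is $\theta-y$ in slot $k$, $0$ in slot $k-1$ (at home if $k=1$), and $-1$ for every other option.

The fraction of group $k$ that avoids slot $k$ is $\varphi_k=\frac12+g(a_k-a_k^*)$, clipped to $[0,1]$. So $D_k=1-\varphi_k+\varphi_{k+1}$, with $\varphi_5=0$. We get $D(a^*)=(1,1,1,\frac12)$, and $a^*$ is the prophecy.

Near $a^*$ the queue does not empty between slots. Summing the arrivals therefore gives
$$G(D(a))-a^*=gM(a-a^*),\qquad (Mv)_k=v_{k+1}-v_1,\quad v_5=0.$$
The number $\omega=e^{2\pi\mathrm i/5}$ is an eigenvalue of $M$, with eigenvector $v_k=1+\omega+\dots+\omega^{k-1}$. Let $u$ be a corresponding left eigenvector. Near $a^*$, an Expodamp step multiplies $u\cdot(A^t-a^*)$ by $1+\alpha_t(g\omega-1)$. This factor has modulus at least 1, because $g\cos(2\pi/5)>1$.

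Suppose that the loss tends to zero. The iterates are bounded and the prophecy is unique by Corollary 1, so $A^t\to a^*$. By the previous paragraph, some iterate must lie in the null set $\{a:u\cdot(a-a^*)=0\}$.

Each update map is piecewise affine with finitely many pieces. Its linear parts have the form $(1-\alpha_t)\mathrm{Id}+\alpha_tgM'$ with $M'$ an integer matrix. Their determinants are nonzero polynomials in $g$. So for all but countably many $g$, all pieces of all updates are invertible. For rational steps, $g=2\pi$ works because it is transcendental.

For such $g$, preimages of null sets under the updates are null. Hence only a null set of starting points ever reaches the set above. ∎

### B.2 Theorem 4

A prophecy $a^*$ exists by Brouwer's theorem. We prove the bound for any prophecy, which also shows that there is only one. With $a_\emptyset=0$, and with minima taken over $K\cup\{\emptyset\}$, define
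$$\Phi(a)=n\,\mathbb E\big[\min_k(f_i(k)+a_k)-\min_kf_i(k)\big].$$
This function is concave with supergradient $D(a)$. Since $D$ is continuous, $\nabla\Phi=D$.

Put $D^*=D(a^*)$ and
$$V(a)=\Phi(a^*)+\langle D^*,a-a^*\rangle-\Phi(a).$$
Then $V$ is convex and nonnegative, $V(a^*)=0$, and $\nabla V=D^*-D$. Furthermore,
$$V(a+h)\le V(a)+\langle\nabla V(a),h\rangle+\tfrac{L_1}2\|h\|_\infty^2. \tag{12}$$
Minimizing the right side over $h$ shows that $\|D(a)-D^*\|_1^2\le2L_1V(a)$.

Theorem 1 and convexity give
$$\langle\nabla V(a),G(D(a))-a\rangle=-\langle D(a)-D^*,\,G(D(a))-G(D^*)\rangle+\langle\nabla V(a),a^*-a\rangle\le-V(a).$$

All coordinates of $Y^t$ lie in $[0,W^t]$, and for $t\ge1$ the forecast $A^t$ is a convex combination of earlier outcomes. So $\mathbb E\|Y^t-A^t\|_\infty^2\le2B^2$. For $v_t=\mathbb EV(A^t)$, inequality (12) now yields
$$v_{t+1}\le(1-\alpha_t)v_t+L_1B^2\alpha_t^2,\qquad v_0\le L_1B^2/2.$$
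By induction, $v_t\le4L_1B^2/(t+2)$.

By (6), $\|G(\lambda)-G(\lambda')\|_\infty\le\bar s\|\lambda-\lambda'\|_1$. Hence
$$b_t:=\sqrt{\mathbb E\|G(D(A^t))-a^*\|_\infty^2}\le\frac{\sqrt8\,\bar sL_1B}{\sqrt{t+2}}.$$

Finally, $A^t=\sum_{r=0}^{t-1}p_rY^r$ with $p_r=\frac{2(r+1)}{t(t+1)}$. Split $Y_k^r-a_k^*$ into a martingale difference and its conditional mean.

- The martingale part of $A_k^t-a_k^*$ has root mean square at most $B(\sum_r p_r^2)^{1/2}\le B\sqrt{2/t}$.
- The remaining part has root mean square at most $\sum_r p_rb_r\le(\sum_r p_rb_r^2)^{1/2}\le4\bar sL_1B/\sqrt t$.

Adding these two bounds and the bound on $b_t$ proves the theorem. ∎

### B.3 Theorem 5

Put $Z=D-\Lambda$. By (1), (3) and diversity:

- $Z_k$ is nondecreasing in $a_j$ for $j\ne k$;
- $Z_k$ is $(1+L)$-Lipschitz in $a_k$;
- $\sum_kZ_k$ is nonincreasing in every coordinate.

Applying (3) with $a_k$ large shows that $H_k(\Lambda(a))$ is nondecreasing in $a$. Since $\operatorname{cl}(a)_k=\max\{a_k,H_k(\Lambda(a))\}$, the closure preserves order. As $\alpha(1+L)\le1$, the continuous map
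$$\Psi(a)=\operatorname{cl}(a+\alpha Z(a))$$
also preserves order.

**Global convergence.** We first show that $a^*$ is the only fixed point of $\Psi$. Let $a=\operatorname{cl}(b)$ with $b=a+\alpha Z(a)$. Then $a$ is feasible, $b\le a$, and $\Lambda(a)=\Lambda(b)$. If $b_k<a_k$, then $\Lambda_k(a)=0$, so $Z_k(a)\ge0$, which is a contradiction. Hence $Z(a)=0$, and $a=a^*$ by Corollary 1.

Given $A^1$, let $\hat a=G(x,\dots,x)$ with $x\ge\max(n,\|A^1\|_\infty)$. Then $0\le A^1\le\hat a$ and $\Psi(0)\ge0$. Also $Z(\hat a)\le0$, so $\Psi(\hat a)\le\hat a$.

The orbits of $0$ and $\hat a$ are therefore monotone and bounded, and both converge to $a^*$. In the fluid queue, the plain version iterates $\Psi$, so its orbit is squeezed between these two.

**Lemma B1.** *Run the cautious version from $A^1=0$. Suppose that $\|\bar N-D(A^r)\|_\infty\le e_r$ in every round $r$. Then $Z(A^r)\ge0$, the forecasts are nondecreasing and at most $a^*$, and*
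$$\operatorname{loss}(A^R)\le\frac dR\Big(\frac n\alpha+2\sum_{r\le R}e_r\Big).$$

*Proof.* We have $Z(0)=D(0)\ge0$. Assume that $Z(A^r)\ge0$. Then
$$(Z(A^r)-2e_r)^+\le E^r\le Z(A^r).$$
For $b=A^r+\alpha E^r$, the first two properties of $Z$ give
$$Z_k(b)\ge Z_k(A^r)-(1+L)\alpha E_k^r\ge0.$$

Passing from $b$ to $A^{r+1}=\operatorname{cl}(b)$ does not change $\Lambda$. If $\Lambda_k(b)=0$, then $Z_k(A^{r+1})\ge0$ trivially. Otherwise coordinate $k$ stays fixed while the others can only rise, so $D_k$ does not fall. In both cases $Z_k(A^{r+1})\ge0$.

By induction we also have $A^r\le A^{r+1}\le\Psi(A^r)\le\Psi(a^*)=a^*$.

Put $z_r=\sum_kZ_k(A^r)=\|Z(A^r)\|_1$. This sequence is nonincreasing by the third property of $Z$. Moreover,
$$\alpha\sum_{r\le R}(z_r-2de_r)\le\alpha\sum_{r\le R}\|E^r\|_1\le\|A^{R+1}\|_1\le\|a^*\|_1\le dn.$$
So $z_R$ is at most the claimed bound. Finally, $A^R=G(\Lambda(A^R))$ and each $G_k$ is 1-Lipschitz for $\|\cdot\|_1$. Hence $\operatorname{loss}(A^R)\le z_R$. ∎

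**Rates.** In the fluid queue, $\bar N=D(A^r)$. Apply the lemma with $e_r=0$. Since $Z(A^r)\ge0$, the plain and cautious versions coincide, and the first bound follows.

In the memoryless queue, conditionally on the past, $\bar N_k$ is an average of $r^2$ independent Poisson variables with mean $D_k(A^r)\le n$. Bernstein's inequality gives
$$\mathbb P\big(|\bar N_k-D_k(A^r)|>e_r\big)\le2e^{-u_r}=\frac{\eta}{2dr^2}.$$
These probabilities sum, over all $k$ and $r$, to less than $\eta$. So Lemma B1 applies with probability at least $1-\eta$.

Day $t$ lies in a round $R$ with $t^{1/3}\le R\le t$, and
$$\sum_{r\le R}e_r\le\sqrt{2nu_R}\,(1+\ln R)+2u_R.$$
This proves the second bound. The increasing forecasts have a limit with zero loss, which must be $a^*$. ∎

### B.4 Corollary 2

Let $d=\lceil6/\varepsilon\rceil$ and $h=1/d$. Offer the arrival times $x_k=(k-1)h$ for $k=1,\dots,d$. Show each user the forecast plus her own independent noise, uniform on $[0,h]^d$.

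Measure arrivals in expected work, that is, multiply counts by $w/n$. Regarding the noise as part of the type, we obtain a queue-averse population of mass $w$. Shifting $a_k$ by $v$ changes the law of the displayed forecast by at most $|v|/h$ in total variation. So this population is $(w/h)$-diverse.

Run cautious Bootdamp for the deterministic fluid queue with capacity $h$ per slot. Use $\alpha=1/(1+w/h)$, the round lengths $r^2$, and the margins of Theorem 5 multiplied by $w/n$.

By the concentration bound in Section B.3 and Lemma B1, with probability at least $1-\eta$ the fluid loss is at most $h$ on all days after a polynomial number of days. This number does not depend on $n\ge1$. In the fluid limit, rounds of one day with zero margins suffice, and the number of days is at most $\lceil(1+wd)wd^2\rceil$.

Fix such a day, and let $y_k\le w$ be the fluid workload just after the arrivals at $x_k$. Each displayed forecast is within $2h$ of $y$. So every user's choice is within $4h$ of the best among $U_i(\emptyset)$ and the values $U_i(x_k,y_k)$.

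The difference between the random and the fluid cumulative work is a martingale whose final variance is at most $\mathbb ES^2/n$. By the reflection formula, the two workloads differ by at most twice the supremum of its absolute value. By Doob's inequality, their maximal difference has expectation at most $\zeta=4\sqrt{\mathbb ES^2/n}$.

A user who arrives at $x_k$ therefore receives expected utility at least $U_i(x_k,y_k)-\zeta$. We now bound her possible deviations.

- At a time in $(x_j,x_j+h]$, the fluid wait is at least $y_j-h$. She receives at most $U_i(x_j,y_j)+2h+\zeta$.
- At time $0$ she receives at most $U_i(0,0)$. By assumption, this is at most $U_i(\emptyset)$ or at most $U_i(x_j,y_j)+h$ for some $j$.
- At home she receives $U_i(\emptyset)$.

So no deviation gains more than $6h+2\zeta\le\varepsilon+8\sqrt{\mathbb ES^2/n}$. The same comparison covers users who stay home. In the fluid limit, $\zeta=0$. ∎
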